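\documentclass[reqno,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
{\LARGE Ground states and Burgers shocks in high-dimensional\\[2mm] Gaussian fields with isotropic increments}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{AMS Subject Classification:} Primary: 60G70; Secondary: 60G15, 60G60, 82B44, 35Q53.

\begin{center}\textbf{Abstract}\end{center}

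\noindent We consider a particle at zero temperature in a harmonic well and a Gaussian potential with isotropic increments on $\R^N$. Equivalently, we consider the unforced inviscid Burgers equation started from this potential. The correlator is assumed admissible in all dimensions, non-linear, and H\"older at the origin. For every fixed time, we prove that, as $N\to\infty$, the macroscopically separated peaks within $O(1)$ of the maximum form a Ruelle cascade. The velocity field on any fixed finite-dimensional subspace converges to a limit described by a Parisi-type equation. We compute the shock-size distribution of this limit and show that, after the Larkin time, all its structure functions of order $p>1$ are linear at small separations. No assumption is made on the type of replica symmetry breaking, and the model is not perturbed.

\section{Introduction}

Fyodorov and Sommers \cite{FS} predicted that a particle in a high-dimensional Gaussian potential with isotropic increments obeys Parisi's theory. Klimovsky \cite{Kl} began the rigorous study of this model, with the extremes of the field as motivation, and used the fact that its restriction to a sphere is a mixed $p$-spin model. Free energies of such models are now well understood, also for elastic manifolds, through the work of Ben Arous and Kivimae \cite{BK1,BK2}. These results describe energies of order $N$.

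Much of the physics lives at order $1$. When the well confining the particle is moved, the ground state jumps between distant states whose energies differ by $O(1)$. These jumps are the shocks of Burgers turbulence, and they produce the cusp of the functional renormalisation group. Their infinite-dimensional statistics were predicted with replicas by Bouchaud, M\'ezard and Parisi \cite{BMP}, Balents, Bouchaud and M\'ezard \cite{BBM}, and Le Doussal, M\"uller and Wiese \cite{LMW1,LMW2}; see \cite{GBMB} for recent work on related landscapes.

The closest rigorous results known to us are of two kinds. Subag and Zeitouni \cite{SZ} proved by moment computations that the extremal process of the pure spherical $p$-spin model is Poisson. Panchenko \cite{Pa1,Pa2} identified the Gibbs measures of generic models with Ruelle cascades at fixed positive temperature. The former covers one step of symmetry breaking, and the latter does not see states within $O(1)$ of the ground state. In dimension one, Kida's Poisson picture of shocks at large times \cite{Ki} was established in \cite{MSW}.

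Here we work at temperature exactly zero and allow any type of replica symmetry breaking, including full breaking, and rough fields such as fractional Brownian ones. We determine the extremal process, the limiting velocity field and its shocks. This proves the predicted picture for a single particle.

Section~\ref{s:main} contains the statements, and Sections~\ref{s:gs}--\ref{s:vel} the proofs. Section~\ref{s:out} lists open questions. The results from spin glass theory that we quote are stated in the Appendix.

\section{Setup and main results}\label{s:main}

Let $X_N$ be the centred Gaussian field on $\R^N$ with $X_N(0)=0$ and
\[
\E(X_N(u)-X_N(u'))^2=D(|u-u'|^2/N),\qquad D(\rho)=A\rho+\int_{(0,\infty)}(1-e^{-s\rho})\,\nu(\dd s),
\]
where $A\ge0$ and $\int(s\wedge1)\,\nu(\dd s)<\infty$. These are the continuous correlators admissible in every dimension \cite[Theorem~A.1]{Kl}. Fix $t>0$ and put
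\[
H(u):=\sqrt N X_N(u)-\frac{|u|^2}{2t},\qquad M_N(x):=\max_u\{H(u)+\langle x,u\rangle\}-\max_uH(u).
\]
Then $\nabla M_N(x)$ is the ground state when the well is centred at $tx$. By the Hopf--Lax formula, the inviscid Burgers velocity at time $t$ and position $tx$, for the initial potential $-\sqrt NX_N$, is $x-\nabla M_N(x)/t$. The substitution $u\mapsto u+tx$ gives the \emph{tilt symmetry}: up to an additive constant, $H+\langle x,\cdot\rangle$ is a translate of a copy of $H$. It also shows that
\begin{equation}\label{e:tilt}
M_N(x)-t|x|^2/2\quad\text{is centred and has stationary increments.}
\end{equation}
We call $d(u,u'):=|u-u'|^2/(2N)$ the \emph{distance} between $u$ and $u'$. Only $\sqrt d$ is a metric.

\medskip\noindent\textbf{Assumptions.} Throughout, $\nu\ne0$ and $D(\rho)=O(\rho^\alpha)$ as $\rho\downarrow0$ for some $\alpha\in(0,1]$. Neither $D$ nor $t$ depends on $N$.

\medskip\noindent\textbf{Parisi-type functional.} Let $w(v):=-2D''(2v)>0$. Let $\mathcal X$ be the set of continuous, concave, non-decreasing functions $\chi:[0,\infty)\to[0,\infty)$. For $\chi\in\mathcal X$ with $\chi\le t$, set
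\[
\cP(\chi):=\frac{At}2+\frac12\int_0^\infty\Big(w\chi+\frac1\chi-\frac1t\Big)\dd v .
\]
The following zero-temperature form of the Fyodorov--Sommers formula fixes the parameters of our limits.

\begin{proposition}[Order parameter]\label{p:order}
The functional $\cP$ has a unique minimiser $\chi$, and $N^{-1}\max H\to\cP(\chi)$ in probability. The number
\[
r:=At^2+t\int_0^\infty\Big(w\chi-\frac1\chi+\frac1t\Big)\dd v
\]
is positive, and $\chi=t$ on $[r,\infty)$. The minimiser is non-constant if and only if $t$ exceeds the Larkin time $t_L:=w(0+)^{-1/2}\in[0,\infty)$.
\end{proposition}

Let $y(v):=\chi'(v+)$, and define a measure $\zeta$ on $(0,r]$ by $\zeta((v,\infty))=y(v)$. For Lipschitz $\varphi:\R^k\to\R$, put $\Psi_y(\varphi):=\Phi(r,0)$, where
\[
\partial_v\Phi=\tfrac12\big(\Delta\Phi+y(v)|\nabla\Phi|^2\big),\qquad\Phi(0,\cdot)=\varphi .
\]
The solution is understood through the control formula \eqref{e:control}.

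\medskip\noindent\textbf{Peaks and cascades.} A \emph{configuration} is an at most countable set of points $j$, taken up to relabelling, with heights $\eta_j\le0$ and distances $d_{jj'}$. We call $-\eta_j$ the \emph{depth} of $j$. We require that $\max_j\eta_j=0$ and that finitely many points have depth at most $K$, for each $K$. Two configurations are \emph{$\eps$-close} if subsets of them containing all points of depth at most $1/\eps$ can be matched so that heights and distances change by at most $\eps$. This defines the topology.

A \emph{$v$-peak} of $H$ is a point $u$ that maximises $H$ on $\{d(u,\cdot)\le v\}$. Its height is $H(u)-\max H$.

Let $\Pi_v$ be the law of the configuration with the following property. Distinct points are at positive distance and, for every $\beta>y(v)$, independent samples from the weights proportional to $e^{\beta\eta_j}$ have the distance array of the Ruelle cascade with
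\begin{equation}\label{e:rpc}
\P(d_{12}>v')=y(v\vee v')/\beta,\qquad v'\ge0 .
\end{equation}
The array determines the configuration, by the law of large numbers.

For example, suppose that on $(v,\infty)$ the measure $\zeta$ consists of atoms at $v_1>\dots>v_m$. Then $\Pi_v$ is the set of leaves of a Poisson tree, seen from the highest leaf. Generation $i$ has displacement intensity $e^{-\zeta([v_i,\infty))\eta}\dd\eta$, and leaves that separate in generation $i$ are at distance $v_i$.

\medskip\noindent\textbf{Main results.} The following hold under the above assumptions, for every $t>0$.

\begin{theorem}[Extremal process]\label{t:ext}
If $v>0$ and $\zeta(\{v\})=0$, the configuration of $v$-peaks of $H$ converges in law to $\Pi_v$.
\end{theorem}

\begin{theorem}[Velocity field]\label{t:vel}
Fix $k$. The restriction of $M_N$ to $\R^k\subset\R^N$ converges in law, locally uniformly, to a random convex function $M$ with $M(0)=0$. The law of $M$ is determined by the identities
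\begin{equation}\label{e:law}
\E\max_{\ell\le n}\{M(x_\ell)+c_\ell\}=\Psi_y\Big(z\mapsto\max_{\ell\le n}\big\{\langle x_\ell,z\rangle+\tfrac12\chi(0)|x_\ell|^2+c_\ell\big\}\Big),
\end{equation}
valid for all $n$, $x_\ell\in\R^k$ and $c_\ell\in\R$. The gradients along $\R^k$, and hence the corresponding velocity components, converge in finite-dimensional distributions.
\end{theorem}

\begin{theorem}[Shocks and intermittency]\label{t:shock}
Let $k=1$. The measure $M''$ is the sum of $\chi(0)\,\dd x$ and a purely atomic measure. The mean number of atoms per unit length with mass in $\dd S$ is
\begin{equation}\label{e:shock}
\mathfrak n(\dd S)=S\int\frac{e^{-S^2/(4v)}}{\sqrt{4\pi v}}\,\zeta(\dd v)\,\dd S .
\end{equation}
For every $p>1$,
\begin{equation}\label{e:sf}
\lim_{x\downarrow0}\frac{\E|M'(x)-M'(0)|^p}{x}=\frac{2^p\,\Gamma(1+p/2)}{\sqrt\pi}\int v^{(p+1)/2}\zeta(\dd v).
\end{equation}
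This limit is positive if and only if $t>t_L$.
\end{theorem}

The case $p=2$ is the linear cusp of \cite{BBM,LMW1}. The exponent $1$ for all $p>1$ is the intermittency described in \cite{BMP}, and \eqref{e:shock} has the form obtained with replicas in \cite{LMW2}.

\begin{remark}
If $w^{-1/2}$ is concave, pointwise minimisation gives $\chi=t\wedge w^{-1/2}$. For the fractional Brownian field, $D(\rho)=\rho^\gamma$ with $0<\gamma<1$, the measure $\zeta$ therefore has density $cv^{-1-\gamma/2}$ near $0$. The cascade then has a continuum of levels, and the density of $\mathfrak n$ is of order $S^{-\gamma}$ as $S\downarrow0$. For $D(\rho)=\log(1+\rho)$ and $t>1/\sqrt2$, there is one level, with $y(0)=\sqrt2$.
\end{remark}

\noindent\textbf{Heuristics.} Add to $H$ a bounded bump centred at a near-maximiser $z$. The Cameron--Martin density of this change is the exponential of a Gaussian field evaluated at $z$. The ground state energy is differentiable in the direction of that field, so the density is asymptotically deterministic. We can therefore raise or lower whole groups of peaks at a known price, and this determines their joint law. The tilt symmetry supplies tightness. It also gives the exact mean \eqref{e:tilt}, which turns a lower bound on $M_N$ into an equality.

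Several ideas are borrowed. Concentration from differentiability is standard; see \cite{Pa2} and, at zero temperature, \cite{AC2}. Our shift inequality is a zero-temperature counterpart of stochastic stability \cite{AiC,AA} and of Panchenko's invariance principle. The duplication and barycentre argument in Section~\ref{s:um} adapts \cite{Pa1}.

\section{The ground state energy}\label{s:gs}

We write w.h.p.\ for ``with probability tending to $1$''. Since $D(\rho)\le C(\rho^\alpha+\rho)$, Dudley's bound and Gaussian concentration give two estimates. First, for large $R$, w.h.p.\ $H(u)\le-|u|^2/(4t)$ for all $|u|\ge R\sqrt N$. Second,
\begin{equation}\label{e:mod}
\lim_{\delta\downarrow0}\sup_N\frac1N\E\sup\big\{|H(u)-H(u')|:|u|,|u'|\le R\sqrt N,\ d(u,u')\le\delta\big\}=0 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{p:order}]
For $\chi\in\mathcal X$, the measure $\dd\chi$ includes an atom $\chi(0)$ at $0$. Define
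\[
\cQ(\rho,\chi):=\frac12\int_{[0,\infty)}D'(2v)\,\dd\chi(v)+\frac12\int_0^\rho\Big(\frac1\chi-\frac1t\Big)\dd v,\qquad e(\rho):=\inf_{\chi\in\mathcal X}\cQ(\rho,\chi).
\]
The first integral equals $A\chi(\infty)+\int w\chi$. In the infimum, $\chi$ may be taken constant on $[\rho,\infty)$. We claim that
\begin{equation}\label{e:sphere}
N^{-1}\max_{|u|^2=\rho N}H(u)\to e(\rho)\quad\text{in probability.}
\end{equation}
On this sphere, $X_N$ has covariance $D(\rho)-\frac12D(2(\rho-q))$ at overlap $q=\langle u,u'\rangle/N$. If $\nu$ has bounded support, \eqref{e:sphere} is Theorem~\ref{a:cs}. In general, restrict $\nu$ to $(0,n]$. The discarded field has a correlator bounded by $\nu((n,\infty))\wedge D$. By Dudley's bound, its contribution to the left side vanishes as $n\to\infty$, uniformly in $N$. On the right side, the near-minimisers of the truncated problems are uniformly bounded, so the infima increase to $e(\rho)$ by Helly's theorem and Fatou's lemma. This proves \eqref{e:sphere}.

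The function $\cQ$ is concave in $\rho$ and convex in $\chi$. The trial function $2t(v\wedge1)$ shows that $e(\rho)\to-\infty$, so $e$ has a maximiser $\rho_*$. For $R\ge\rho_*$, the minimax theorem gives
\[
e(\rho_*)=\inf_\chi\max_{\rho\le R}\cQ(\rho,\chi)\ge\inf_\chi\cQ(R,\chi\wedge t).
\]
Let $R\to\infty$. Helly's theorem and Fatou's lemma produce $\chi\le t$ with $\cP(\chi)\le e(\rho_*)$. On the other hand, $e(\rho_*)\le\cQ(\rho_*,\tilde\chi)\le\cP(\tilde\chi)$ for every $\tilde\chi\le t$. Hence $\chi$ minimises both $\cP$ and $\cQ(\rho_*,\cdot)$, and $\chi=t$ on $[\rho_*,\infty)$. It is unique by strict convexity.

Stationarity of $\lambda\mapsto\cQ(\rho_*,\lambda\chi)$ at $\lambda=1$ reads $At+\int w\chi=\int_0^{\rho_*}1/\chi$. Thus $\rho_*=r>0$, and $r$ is the only maximiser of $e$. With \eqref{e:mod} and \eqref{e:sphere}, this gives the limit of $N^{-1}\max H$. It also shows that, for any $\delta_N\to0$,
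\begin{equation}\label{e:radius}
\sup\big\{\big||u|^2/N-r\big|:H(u)\ge\max H-N\delta_N\big\}\to0\quad\text{in probability.}
\end{equation}

If $t\le t_L$, the constant $t$ minimises the integrand of $\cP$ pointwise. If $t>t_L$, either $\cP(t)=\infty$, or $t-\eps(\delta-v)_+$ does better for small $\delta$ and $\eps$.
\end{proof}

\section{Shifts centred at a near-maximiser}

\subsection{Auxiliary structures}

Fix a compact interval $I\subset(0,\infty)$ with $\nu(I)>0$, and let $B(v):=\nu(I)^{-1}\int_Ie^{-2sv}\nu(\dd s)$. For a polynomial $P$ with $P(0)=0$, put
\[
\kappa_P(z,u):=B(d(z,u))\,P(\vartheta(z,u)),\qquad\vartheta(z,u):=\langle z,z-u\rangle/N .
\]
Note that $\kappa_P(z,z)=0$, and that $\vartheta=d$ when $|z|=|u|$. For $f\in C^1$, put
\[
L(f):=-\int_{[0,r]}f'\,\dd\chi=-\chi(0)f'(0)-\int_0^rf'(v)y(v)\,\dd v .
\]

Write the part of $X_N$ with $s\in I$ as $Y(I,u)-Y(I,0)$, where $Y$ is Gaussian with
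\[
\E\,Y(J,u)Y(J',u')=\frac12\int_{J\cap J'}e^{-s|u-u'|^2/N}\nu(\dd s).
\]
For $P(\vartheta)=\vartheta^p$, define
\[
Z_P(z):=\frac2{\sqrt N\nu(I)}\,\partial_\lambda^p\Big|_{\lambda=0}\int_I(-2s)^{-p}e^{s\lambda^2|z|^2/N}\,Y(\dd s,(1+\lambda)z),
\]
and extend linearly in $P$. Expanding $|u-(1+\lambda)z|^2$ gives
\begin{equation}\label{e:cov}
\operatorname{Cov}(Z_P(z),H(u))=\kappa_P(z,u)-\kappa_P(z,0).
\end{equation}
On the ball of radius $R\sqrt N$ we have $\E Z_P(z)^2\le C/N$ and $\E(Z_P(z)-Z_P(z'))^2\le Cd(z,z')/N$. Therefore the supremum of $|Z_P|$ over this ball is bounded in $L^2$, and \eqref{e:mod} holds with $NZ_P$ in place of $H$.

\begin{lemma}[Rigidity]\label{l:rigid}
If $\delta_N\to0$, then $Z_P(z)\to L(BP)$ in probability, uniformly over all $z$ with $H(z)\ge\max H-N\delta_N$.
\end{lemma}

\begin{proof}
By \eqref{e:radius} and \eqref{e:mod}, we may restrict to $|z|^2=rN$. Suppose first that $\nu$ has bounded support. On the sphere, $H+\eps NZ_P$ has covariance $N\xi_\eps(q)$, where $\xi_\eps$ is entire and does not depend on $N$. Its Taylor coefficients are non-negative by Schoenberg's theorem. By \eqref{e:cov},
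\[
\xi_\eps'(r-v)=D'(2v)-2\eps(BP)'(v)+O(\eps^2).
\]
Using the minimiser $\chi$ as a trial function in Theorem~\ref{a:cs}, we get
\[
N^{-1}\max_{|z|^2=rN}(H+\eps NZ_P)\le\cP(\chi)+\eps L(BP)+C\eps^2+o_\P(1).
\]
The truncation used for \eqref{e:sphere} extends this to general $\nu$. At the points considered, $H/N=\cP(\chi)+o_\P(1)$. Hence $\eps(Z_P(z)-L(BP))\le C\eps^2+o_\P(1)$. Let $\eps\to0$ from both sides.
\end{proof}

We now discretise. Choose $\eps_N\to0$ slowly and a sufficiently fine deterministic finite set
\[
\Sigma=\Sigma_N\subset\{u:\big||u|^2/N-r\big|\le\eps_N\}.
\]
By \eqref{e:radius} and continuity, we can arrange the following w.h.p. For every $u$ with $H(u)\ge\max H-\sqrt N$, there is $\sigma\in\Sigma$ with
\begin{equation}\label{e:net}
|\sigma-u|\le1,\qquad|H(\sigma)-H(u)|\le1/N .
\end{equation}
For $G:\Sigma\to\R$, we use the following notation:
\begin{itemize}
\item $\sigma^*(G)$ is the maximiser of $G$, which is a.s.\ unique in all our uses;
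\item $\cA_K(G):=\{\sigma\in\Sigma:G(\sigma)\ge\max_\Sigma G-K\}$, and $\cA_K:=\cA_K(H)$;
\item $\cN(G;K,\eps)$ is the largest size of a subset of $\cA_K(G)$ with pairwise distances at least $\eps$.
\end{itemize}
Until stated otherwise, peaks are taken on $\Sigma$. The letter $g$ denotes an $N(0,\mathrm{Id}/N)$ vector in $\R^N$, independent of everything else.

\subsection{The shift inequality and tightness}

Given $P$, write $H^z:=H+\kappa_P(z,\cdot)$. All functionals and events below are invariant under adding a constant to the field.

\begin{lemma}[Shift inequality]\label{l:shift}
\begin{enumerate}
\item[(a)] Suppose that $F_N(G,z)\ge0$ vanishes unless $z\in\cA_K(G)$, and that $\sum_zF_N(G,z)\le C$, with $K$ and $C$ fixed. Then
\[
\E\sum_{z\in\Sigma}F_N(H^z,z)\ge e^{L(BP)}\,\E\sum_{z\in\Sigma}F_N(H,z)-o(1).
\]
\item[(b)] If $\P(H\in E_N)\to0$, then w.h.p.\ no $z$ satisfies both $z=\sigma^*(H^z)$ and $H^z\in E_N$.
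\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $z$, \eqref{e:cov} and the Cameron--Martin formula give
\[
\E F_N(H^z,z)=\E\big[F_N(H,z)e^{Z_P(z)-\frac12\operatorname{Var}Z_P(z)}\big].
\]
Summing over $z$ and using Lemma~\ref{l:rigid} gives (a). The same change of measure moves $Z_P(z)$ by $O(1/N)$. So the expected number of $z$ as in (b) with $Z_P(z)\le C$ is at most $e^{C+1}\P(H\in E_N)$. Since $\max_\Sigma Z_P$ is tight, (b) follows.
\end{proof}

\begin{lemma}[Available shifts]\label{l:approx}
Let $f:\R\to\R$ be smooth and vanish on $(-\infty,b]$, where $b>0$. Let $\eps,\delta>0$. There are polynomials $P_\pm$ vanishing at $0$ such that $|L(BP_\pm)-L(f)|\le\eps$ and, on $\Sigma\times\Sigma$ for large $N$, we have $|\kappa_{P_\pm}-f(d)|\le\eps$. Moreover, on $\Sigma\times\Sigma$ for large $N$:
\begin{enumerate}
\item[(i)] $\kappa_{P_+}\ge0$ where $d\le b-\delta$, and everywhere if $f\ge0$;
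\item[(ii)] $\kappa_{P_-}\le0$ everywhere if $f\le0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Approximate the smooth function $f(\vartheta)/(\vartheta^2B(\vartheta))$ within $\eps'$ in $C^1[-2r-2,2r+2]$ by a polynomial $P_0$. Set $P_\pm(\vartheta):=\vartheta^2(P_0(\vartheta)\pm\eps')$. Then $P_-\le f/B\le P_+$ on this interval. Take $\eps'$ small, and use $|\vartheta-d|\le\eps_N$.
\end{proof}

\begin{lemma}[Tightness]\label{l:tight}
For fixed $K$ and $\eps>0$, the variables $\cN(H;K,\eps)$ are tight.
\end{lemma}

\begin{proof}
The variable $\E_gM_N(g)$ is non-negative, and its mean is $t/2$ by \eqref{e:tilt}. By Sudakov's minoration, w.h.p.\ it is at least $c\sqrt{\eps\log\cN(H;K,\eps)}-K-1$.
\end{proof}

\section{Convergence to cascades}

\subsection{Ultrametricity}\label{s:um}

\begin{proposition}\label{p:um}
For all $K,\eps>0$, w.h.p.\ every triple in $\cA_K$ satisfies
\[
d(\sigma^1,\sigma^2)\le\max\{d(\sigma^1,\sigma^3),d(\sigma^2,\sigma^3)\}+\eps .
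\]
\end{proposition}

\begin{proof}
Call an $n\times n$ matrix $Q$ \emph{visible} if, for every $\eps>0$, there is $K$ such that
\begin{equation}\label{e:vis}
\limsup_N\P\big(\exists\,\sigma^1,\dots,\sigma^n\in\cA_K:\ |d(\sigma^i,\sigma^j)-Q_{ij}|<\eps\ \text{for all }i,j\big)>0 .
\end{equation}
Distances on $\Sigma$ are bounded. By a finite covering, a compact set containing no visible matrix has a neighbourhood which, for each $K$, w.h.p.\ contains no distance matrix of points of $\cA_K$. So it suffices to show that visible $3\times3$ matrices are ultrametric.

\smallskip\emph{Step 1. In \eqref{e:vis} one may require $\sigma^n=\sigma^*(H)$.}

Choose a tuple as in \eqref{e:vis} measurably from $H$. By \eqref{e:tilt} and $M_N(g)\ge\langle g,\operatorname{argmax}H\rangle$, the variable $M_N(g)$ is tight. Hence, for large $C$, with probability bounded below along a subsequence, the tuple exists, $M_N(g)\le C$, and $|\langle g,\sigma^i\rangle|\le C$ for all $i$.

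Put $\tilde H:=H+\langle g+\lambda\sigma^n/N,\cdot\rangle$ on $\R^N$. A point $u$ with $\tilde H(u)\ge\max\tilde H-1$ satisfies $H(u)\ge\max H-O(\sqrt N)$. By \eqref{e:radius}, $\langle\sigma^n,u\rangle/N=r-d(\sigma^n,u)+o(1)$. Comparing $\tilde H(u)$ with $\tilde H(\sigma^n)$ gives
\[
\lambda\,d(\sigma^n,u)\le K+2C+3 .
\]
Moreover, every $\tilde H(\sigma^i)$ lies within a constant $K'$ of $\max\tilde H$.

Given $H$, the law of $g+\lambda\sigma^n/N$ has a density with respect to that of $g$, with second moment at most $e^{\lambda^2(r+1)}$. By Cauchy--Schwarz, $H+\langle g,\cdot\rangle$ also has such a tuple with probability bounded below. By the tilt symmetry, so does $H$. Take $\lambda$ large and return to $\Sigma$ using \eqref{e:net}.

\smallskip\emph{Step 2. The entries of a visible matrix are at most $\bar v:=\inf\{v:y(v)=0\}$.}

Let $\bar v<b<b'$. Take a smooth $f\ge0$ equal to $0$ up to $b$ and to $K+2$ from $b'$ on. Then $L(f)=0$. Use $P_+$ from Lemma~\ref{l:approx}. If $z=\sigma^*(H^z)$, then $z=\sigma^*(H)$ and all of $\cA_K$ lies within $b'$ of $z$. In particular, there is at most one such $z$. Lemma~\ref{l:shift}(a), with $F_N=\mathbf 1\{z=\sigma^*(G)\}$, shows that one exists with probability at least $e^{-\eps}-o(1)$. As $\eps$ is arbitrary, Step~1 gives the claim.

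\smallskip\emph{Step 3. Duplication.} Let $Q$ be visible with $a:=\min_{i<n}Q_{in}>0$. We claim that, for any $m$, there is a visible matrix in which point $n$ is replaced by $m$ points, each at distance $Q_{in}$ from point $i<n$, and at mutual distances at least $a$.

Fix $\eps<a/5$, and let $K$ be given by Step~1. Take $T$ large and a smooth non-increasing $f$, equal to $0$ up to $a-3\eps$ and to $-T$ from $a-2\eps$ on. Then $L(f)\ge Ty(a-2\eps)$, and $y(a-2\eps)>0$ by Step~2. Use $P_+$ with accuracy $1$ and $\delta=\eps$.

Let $F_N(G,z)$ be the indicator of the following conditions:
\begin{itemize}
\item $z=\sigma^*(G)$;
\item there are \emph{companions} $\sigma^1,\dots,\sigma^{n-1}\in\cA_K(G)$ such that the distances of $(\sigma^1,\dots,\sigma^{n-1},z)$ are within $\eps$ of $Q$;
\item $\cN(G;2K+4,\eps)\le m_0$ and $\cN(G;2T+2,\eps)\le m_1$.
\end{itemize}
By Step~1 and Lemma~\ref{l:tight}, we can arrange $\E\sum_zF_N(H,z)\ge p_0>0$ along a subsequence. Here $p_0$ and $m_0$ do not depend on $T$, whereas $m_1$ does.

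Call $z$ \emph{good} if $F_N(H^z,z)=1$. By Lemma~\ref{l:shift}(a), the expected number of good points is at least $p_0e^{Ty(a-2\eps)-1}-o(1)$.

Let $z$ be good. We have $-T-1\le\kappa_{P_+}(z,\cdot)\le1$, and this function is at most $-T+1$ at the companions. Together with Lemma~\ref{l:approx}(i), this gives:
\begin{enumerate}
\item $z$ is the strict maximiser of $H$ within distance $a-4\eps$ of $z$. So distinct good points are more than $a-4\eps$ apart.
\item $z\in\cA_{T+1}(H)\subset\cA_{2T+2}(H^z)$. So there are at most $m_1$ good points.
\item The companions lie in $\cA_{K+2}(H)$, and $\cA_{K+2}(H)\subset\cA_{2K+4}(H^z)$. So $\cA_{K+2}(H)$ is covered by $m_0$ balls of radius $\eps$.
\end{enumerate}

Choose $T$ so that the expected number of good points exceeds $2mm_0^{n-1}$. By (2), with probability bounded below there are at least $mm_0^{n-1}$ of them. By (3) and the pigeonhole principle, $m$ of these have their $i$-th companions in the same ball, for every $i$. Keep one set of companions. The resulting tuple has the required distances up to $O(\sqrt\eps)$. The covering remark above proves the claim.

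\smallskip\emph{Step 4.} Suppose a visible triple has $Q_{13}=a\le Q_{23}<Q_{12}$. Then $a>0$, by the triangle inequality for $\sqrt d$. Apply Step~3 to point $1$ and then to point $3$. Realise the resulting matrix in a Euclidean space with $d=\frac12|\cdot|^2$.

Let $b_1,b_3$ be the barycentres of the two groups of $m$ copies. Let $s_1,s_3$ be the mean distances of the copies from their barycentres. Then
\[
s_1,s_3\ge\frac a2\Big(1-\frac1m\Big),\qquad a=d(b_1,b_3)+s_1+s_3 .
\]
Hence $d(b_1,b_3)\le a/m$ and $|s_1-s_3|\le a/m$. But $Q_{12}=d(\sigma^2,b_1)+s_1$ and $Q_{23}=d(\sigma^2,b_3)+s_3$. Thus $Q_{12}-Q_{23}=O(m^{-1/2})$, which is a contradiction for large $m$.
\end{proof}

\subsection{Identification of the limit}

From any subsequence, extract a further one along which the limits
\[
p_K(J):=\lim\P(\cA_K\text{ contains two points at a distance in }J)
\]
exist for all integers $K$ and open rational intervals $J$. Call $v>0$ \emph{regular} if $\zeta(\{v\})=0$ and $\inf_{J\ni v}p_K(J)=0$ for all $K$.

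All but countably many $v$ are regular. Indeed, fix $K$, $v_0>0$ and $\eps>0$. With probability at least $1-\eps/2$, the set $\cA_K$ is covered by a fixed number $m$ of balls of radius $v_0/2$ centred in it. By Proposition~\ref{p:um}, its distances above $v_0$ then lie within $o(1)$ of at most $m^2$ values. Suppose $n$ values $v>v_0$ have $\inf_{J\ni v}p_K(J)\ge\eps$. Counting the expected number of short intervals around them that are hit gives $\eps n\le m^2+\eps n/2$. So $n$ is bounded.

Fix a regular $v$, and let $\omega(G)$ be the configuration of $v$-peaks of $G$. By Lemma~\ref{l:tight}, we may assume that $\omega(H)$ converges in law to some $\omega$. For a regular $v'\ge v$ and $c\in\R$, define $T_c(\omega,j)$ as follows: lower by $c$ all points at distance more than $v'$ from the marked point $j$, and then reset the maximal height to $0$.

\begin{lemma}\label{l:mecke}
For every measurable $F\ge0$,
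\begin{equation}\label{e:mecke}
\E\sum_jF(T_c(\omega,j))=e^{cy(v')}\,\E\sum_jF(\omega,j).
\end{equation}
\end{lemma}

\begin{proof}
It suffices to prove ``$\ge$'' for bounded, uniformly continuous $F\ge0$ that vanish when $j$ has depth at least some $K_0$. Indeed, both sides define measures that are finite on the open sets
\[
\{\eta_j>-K_0,\ \text{at most $n$ points have depth}\le K_0+2|c|\},
\]
and these sets exhaust the space. So the inequality extends to all measurable $F\ge0$. Applying it to $-c$ and $F\circ T_c$ gives the reverse inequality.

Put $c_1:=|c|+1$. Fix a large $n$, a small $\eps$, a number $K>K_0+4c_1+1/\eps$, and finally a small $\delta$. Let $f$ be smooth and monotone, equal to $0$ up to $v'-\delta$ and to $-c$ from $v'+\delta$ on. Then $L(f)\to cy(v')$ as $\delta\to0$. Use $P_+$ with accuracy $\eps$.

Let $E(G)$ be the event that:
\begin{itemize}
\item $\cN(G;K_0+4c_1,v)\le n$;
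\item triples in $\cA_K(G)$ are ultrametric up to $\delta$;
\item no distance in $\cA_K(G)$ is within $3\delta$ of $v$ or $v'$.
\end{itemize}
Apply Lemma~\ref{l:shift}(a) to
\[
F_N(G,z):=\mathbf 1_{E(G)}\,\mathbf 1\{z\text{ is a $v$-peak of }G\}\,F(\omega(G),z).
\]

Suppose that $F_N(H^z,z)\ne0$. Then $z$ is also a $v$-peak of $H$. Indeed, the shift is non-negative up to distance $v-2\delta$ from $z$, and the points at distances in $(v-2\delta,v]$ lie outside $\cA_K(H^z)$. Further, $z\in\cA_{K_0+2c_1}(H)\subset\cA_{K_0+4c_1}(H^z)$. So at most $n$ points $z$ contribute.

On $\cA_K(H^z)$, the relations $d<v$ and $d<v'$ are equivalence relations. For both $H$ and $H^z$, the peaks of depth at most $K-2c_1$ are the maximisers of the corresponding $v$-classes. On each such class the shift is within $\eps$ of $0$, or within $\eps$ of $-c$, according to its distance from $z$. Distances between different classes depend on the representatives by at most $2\delta$. Hence $(\omega(H^z),z)$ is $O(\eps+\delta)$-close to $T_c(\omega(H),z)$.

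The left side in Lemma~\ref{l:shift}(a) is therefore at most
\[
\E\Big[n\sup F\wedge\sum_jF(T_c(\omega(H),j))\Big]+n\,o_{\eps,\delta}(1).
\]
For any $C$, the expectation on the right side is at least $\E[C\wedge\sum_jF(\omega(H),j)]-C\,\P(E(H)^c)$. By regularity, $T_c$ is a.s.\ continuous at the limit. Let $N\to\infty$, $\delta\to0$, $\eps\to0$, $n\to\infty$ and $C\to\infty$, in this order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:ext}]
In \eqref{e:mecke}, take $v'=v$, $c=K$, and let $F$ indicate that $j$ is the unique highest point. This gives
\begin{equation}\label{e:count}
\E\#\{j:\eta_j>-K\}\le e^{Ky(v)}.
\end{equation}
So the weights $e^{\beta\eta_j}$ are summable for $\beta>y(v)$. Write $\langle\cdot\rangle$ for the average over independent samples $j_1,j_2,\dots$ from the normalised weights. Put $I_{\ell\ell'}:=\mathbf 1\{d_{j_\ell j_{\ell'}}>v'\}$.

Let $\phi\ge0$ be a bounded function of the distances between $n$ samples. With $F(\omega,j)=\langle\phi\,\mathbf 1\{j_1=j\}\rangle$, identity \eqref{e:mecke} becomes
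\[
\E\Big\langle\frac{\phi\,\exp(-\beta c\sum_{\ell=2}^nI_{1\ell})}{\langle\exp(-\beta cI_{1,n+1})\rangle_{n+1}^{\,n}}\Big\rangle=e^{cy(v')}\E\langle\phi\rangle,
\]
where the inner average is over $j_{n+1}$ only. Differentiating at $c=0$ gives
\[
n\,\E\langle\phi I_{1,n+1}\rangle=\frac{y(v')}\beta\,\E\langle\phi\rangle+\sum_{\ell=2}^n\E\langle\phi I_{1\ell}\rangle .
\]
Regular values of $v'$ are dense in $[v,\infty)$, and no distance lies in $(0,v]$. So these are the Ghirlanda--Guerra identities with marginal \eqref{e:rpc}. The array $r-d$ is positive semi-definite, being a limit of Gram matrices. By Theorem~\ref{a:rpc}, $\omega$ has law $\Pi_v$.

Next, any $v$ with $\zeta(\{v\})=0$ is regular. To see this, take a regular $v_0<v/2$. W.h.p.\ each point of $\cA_K$ is within $v_0$ of a $v_0$-peak in $\cA_K$. By Proposition~\ref{p:um}, distances near $v$ in $\cA_K$ are therefore approximated by distances between $v_0$-peaks. Under $\Pi_{v_0}$, no distance equals $v$.

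The limit does not depend on the subsequence, so the theorem holds on $\Sigma$. By \eqref{e:net}, the near-maximal sets in $\R^N$ split into the same $v$-classes, with the same heights and mutual distances up to $o(1)$. Each class has a unique maximiser. Indeed, a.s.\ $H$ has a unique maximiser on every union of two closed rational balls, because its increments have non-zero variance \cite[Lemma~2.6]{KP}.
\end{proof}

\section{The velocity field}\label{s:vel}

\subsection{Elastic response of a peak}

A tilt changes which peak is highest, and it also displaces each peak slightly. We bound the second effect from below.

\begin{lemma}\label{l:resp}
Fix $s,K,v,\eps>0$. W.h.p.\ every $v$-peak $z\in\cA_K$ satisfies
\[
\Lambda(z):=\E_g\max_{\sigma\in\Sigma:\,d(z,\sigma)\le v}\{H(\sigma)-H(z)+s\langle g,\sigma-z\rangle\}\ge\tfrac12\chi(0)s^2-\eps .
\]
\end{lemma}

\begin{proof}
Put $\Gamma(G):=\E_g\max_\Sigma(G+s\langle g,\cdot\rangle)-\max_\Sigma G$. We first show that
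\begin{equation}\label{e:resp}
\Gamma(H)\ge\tfrac12\chi(0)s^2-o_\P(1).
\end{equation}
Define $\Gamma_\beta$ by replacing both maxima with $\beta^{-1}\log\sum_\Sigma e^{\beta\,\cdot}$. Let $\langle\cdot\rangle_\tau$ be the Gibbs average on $\Sigma$ for $\beta(H+\tau\langle g,\cdot\rangle)$. Gaussian integration by parts gives
\[
\Gamma_\beta(H)=\int_0^s\tau\beta\,\E_g\langle d(\sigma^1,\sigma^2)\rangle_\tau\,\dd\tau .
\]

Let $P$ be the odd polynomial with $P'(\vartheta)=-(1-\vartheta^2/(2r+2)^2)^n$. As $n\to\infty$, we have $L(BP)\to\chi(0)$, and $\max_{\Sigma\times\Sigma}|\kappa_P|\to0$ uniformly in $N$. Since $|P'|\le1$ on the relevant range and $\vartheta(\sigma,\sigma')+\vartheta(\sigma',\sigma)=2d(\sigma,\sigma')$,
\[
-\kappa_P(\sigma,\sigma')-\kappa_P(\sigma',\sigma)\le2d(\sigma,\sigma').
\]
Let $\phi\ge0$ be smooth, with $\phi$ and $\phi'$ bounded. The functional $\Gamma_\beta$ is $2$-Lipschitz in the supremum norm. Integrating by parts with \eqref{e:cov}, we get
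\[
\E\big[\phi(\Gamma_\beta(H))\langle Z_P(\sigma)\rangle_\tau\big]\le2\|\phi'\|_\infty\max|\kappa_P|+\beta\,\E\big[\phi(\Gamma_\beta(H))\langle d(\sigma^1,\sigma^2)\rangle_\tau\big].
\]
Multiply by $\tau$, integrate over $[0,s]$, and let $\beta\to\infty$ at fixed $N$. At the maximiser of $H+\tau\langle g,\cdot\rangle$, the value of $H$ is within $O(\sqrt N)$ of $\max H$, so Lemma~\ref{l:rigid} applies there. Letting $N\to\infty$ and then $n\to\infty$, we obtain
\[
\liminf_N\E\big[\phi(\Gamma(H))\big(\Gamma(H)-\tfrac12\chi(0)s^2\big)\big]\ge0 .
\]
Taking $\phi$ supported below $\frac12\chi(0)s^2$ proves \eqref{e:resp}.

Now let $T>K$. Take a smooth $f\le0$ equal to $0$ up to $v/2$ and to $-T-1$ from $v$ on, and use $P_-$ with accuracy $1$. Every $v$-peak $z\in\cA_K$ then equals $\sigma^*(H^z)$. By Lemma~\ref{l:shift}(b) and \eqref{e:resp}, w.h.p.\ all such $z$ satisfy $\Gamma(H^z)\ge\frac12\chi(0)s^2-\eps/2$.

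On the other hand, $H^z\le H$, and $H^z\le H-T$ beyond distance $v$ from $z$. Therefore
\[
\Gamma(H^z)\le\Lambda(z)+\E_g\Big(\max_{\sigma\in\Sigma}\{H(\sigma)+s\langle g,\sigma-z\rangle\}-\max_\Sigma H+K-T\Big)_+ .
\]
Given $H$, the variable in brackets has mean $\Gamma(H)+K-T$ and bounded variance. By \eqref{e:tilt}, $\Gamma(H)$ is tight. So, for large $T$, the last term is at most $\eps/2$ for all $z$, with probability arbitrarily close to $1$.
\end{proof}

\subsection{Comparison with cascades}

\begin{proof}[Proof of Theorem~\ref{t:vel}]
Let $\zeta(\{v\})=0$ and let $\omega$ have law $\Pi_v$. Given $\omega$, let $W_j\in\R^k$ be centred Gaussian marks with covariances $(r-d_{jj'})\mathrm{Id}$. Put
\[
m^v(x):=\max_j\{\eta_j+\langle x,W_j\rangle\},\qquad M^v(x):=m^v(x)+\tfrac12\chi(0)|x|^2 .
\]
Letting $\beta\to\infty$ in Theorem~\ref{a:rpc} gives
\[
\E\max_j\{\eta_j+\varphi(W_j)\}=\Psi_{y\wedge y(v)}(\varphi).
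\]
Thus $M^v$ satisfies \eqref{e:law} with $y\wedge y(v)$ in place of $y$.

By \eqref{e:control}, $\E(M^v(x)-c)_+\to0$ as $c\to\infty$, uniformly in $v$. Also, $M^v(x)$ is bounded below by a Gaussian of variance $r|x|^2$. So these variables are uniformly integrable, and every finite-dimensional limit $M^0$ as $v\downarrow0$ satisfies \eqref{e:law}.

These identities determine the law: with $x_1=0$, the right derivative in $c_1$ is a joint distribution function. Hence $M^v\to M^0$ in finite-dimensional distributions. The case $n=1$ gives
\begin{equation}\label{e:mean}
\E M^0(x)=\tfrac12|x|^2\Big(\chi(0)+\int_0^ry\Big)=\tfrac12t|x|^2 .
\end{equation}

Let $g_1,\dots,g_k$ be independent copies of $g$. Put $g_x:=\sum_ix^ig_i$ and $\hat M_N(x):=M_N(g_x)$. By \eqref{e:tilt}, $\E\hat M_N(x)=t|x|^2/2$. Given $H$, the variable $\hat M_N(x)$ is bounded below by the centred Gaussian $\langle g_x,\operatorname{argmax}H\rangle$, whose variance tends to $r|x|^2$. So $\hat M_N(x)$ is tight, and every subsequential limit $\hat M$ has $\E\hat M(x)\le t|x|^2/2$.

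Take such a limit at finitely many points $x$, jointly with the $v$-peaks $z$ and their marks $(\langle g_i,z\rangle)_{i\le k}$. By Theorem~\ref{t:ext}, the marked peaks converge to $(\omega,W)$. For every peak $z$ and $x\ne0$,
\[
\hat M_N(x)\ge H(z)-\max H+\langle g_x,z\rangle+\max_{d(z,\sigma)\le v}\{H(\sigma)-H(z)+\langle g_x,\sigma-z\rangle\}.
\]
Lemma~\ref{l:resp} bounds the conditional mean of the last term. By Gaussian concentration, that term falls $\eps$ below its conditional mean with probability at most $e^{-\eps^2/(4v|x|^2)}$.

The point attaining $m^v(x)$ has depth at most $m^v(2x)-2m^v(x)$, and the mean of this difference is at most $t|x|^2$. Markov's inequality and a union bound using \eqref{e:count} now give
\[
\P\big(\hat M(x)<M^v(x)-2\eps\big)\le\frac{t|x|^2}K+\exp\Big(Ky(v)-\frac{\eps^2}{4v|x|^2}\Big).
\]
By concavity, $vy(v)\le\chi(v)-\chi(0)\to0$. Let $v\to0$, then $K\to\infty$, then $\eps\to0$. We obtain a coupling in which $\hat M(x)\ge M^0(x)$ at all the chosen points. By \eqref{e:mean}, equality holds a.s.

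So $\hat M_N\to M^0$ in finite-dimensional distributions. By convexity, the convergence is also locally uniform. By Gram--Schmidt orthogonalisation and rotation invariance, $\hat M_N$ has the law of $x\mapsto M_N(U_Nx)$, where the random $k\times k$ matrix $U_N$ tends to the identity. Hence $M_N$ has the same limit $M:=M^0$.

Property \eqref{e:tilt} passes to $M$. So the convex function $M$ is a.s.\ differentiable at each fixed point, and the gradients converge.
\end{proof}

\subsection{Shocks}

\begin{proof}[Proof of Theorem~\ref{t:shock}]
Let $\varphi:\R\to\R$ be $1$-Lipschitz and piecewise linear with at most two kinks. Expanding \eqref{e:control} to first order in the drift and optimising the control gives
\begin{equation}\label{e:exp}
\Psi_y(\eps\varphi)=\eps\,\E\varphi(\mathsf B_r)+\frac{\eps^2}2\int_0^ry(v)\,\E\big[\E(\varphi'(\mathsf B_r)\mid\mathsf B_{r-v})^2\big]\dd v+O(\eps^3),
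\end{equation}
uniformly in the positions of the kinks. The first term shows that $M'(0)$ has law $N(0,r)$. Hence the stationary random measure $\mu:=M''$ has all moments on bounded intervals, and its mean density is $t$.

Put
\[
U_\pm(x):=\pm\frac{M(x\pm\eps)-M(x)}\eps-tx,\qquad\Delta(x):=U_+(x)-U_-(x)=\int\Big(1-\frac{|x'-x|}\eps\Big)_+\mu(\dd x').
\]
The law of $(U_+(x),U_-(x))$ does not depend on $x$. Fix $s>0$ and $a\in\R$. Apply \eqref{e:law} and \eqref{e:exp} to the three terms on the right of the identity $(b\wedge b')_+=b_++b'_+-(b\vee b')_+$. This yields
\begin{equation}\label{e:pair}
\eps^{-1}\E\big[(U_+-a)\wedge(a-s-U_-)\big]_+\to\int_0^ry(v)\,\P(G_v>a,\ G_v'<a-s)\,\dd v .
\end{equation}
Here $G_v,G_v'$ are centred and jointly Gaussian, with variance $r$ and covariance $r-v$.

We may integrate \eqref{e:pair} over $a$. To justify this, average the left side over $x\in[0,1]$ and use
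\[
\eps^{-1}\int_0^1\Delta(x)^2\dd x\le\mu([-1,2])^2 .
\]
The integrand in \eqref{e:pair} is at most $\Delta^2/s$, and its integral in $a$ is $\frac14(\Delta-s)_+^2$. It vanishes unless $|a|\le\sup_{[-1,2]}|M'|+t+s$. This gives domination for bounded $a$ and uniformly small tails. With $G$ standard Gaussian, we obtain
\begin{equation}\label{e:A}
\eps^{-1}\E(\Delta-s)_+^2\to4\int y(v)\,\E(\sqrt{2v}G-s)_+\dd v=\frac23\int\E(\sqrt{2v}G-s)_+^3\,\zeta(\dd v).
\end{equation}
The last equality follows from the heat equation and Fubini's theorem.

We now compute the same limit pathwise. Let $h$ be continuous with $0\le h(S)\le S^p$ for some $p>1$. Split $\mu$ on $[-1,2]$ into finitely many large atoms and a remainder with small mass on short intervals. This shows that
\[
\eps^{-1}\int_0^1h(\Delta(x))\,\dd x\to\sum_{x\in(0,1)}\int_{-1}^1h\big((1-|\theta|)\mu(\{x\})\big)\dd\theta .
\]
The left side is at most $\mu([-1,2])^p$, so we may take expectations. For $h(S)=(S-s)_+^2$, the limit in \eqref{e:A} therefore equals $\frac23\int(S-s)_+^3S^{-1}\mathfrak n(\dd S)$. Differentiating four times in $s$, in the sense of distributions, gives \eqref{e:shock}.

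The same argument with $\mu((x,x+\eps])$ in place of $\Delta(x)$ shows that the limit in \eqref{e:sf} is $\int S^p\mathfrak n(\dd S)$. This is the stated Gaussian integral. It is positive exactly when $\zeta\ne0$, that is, when $t>t_L$.

Finally, $M-\frac12\chi(0)x^2$ is convex, being a limit of the functions $m^v$. So the non-atomic part of $\mu$ is at least $\chi(0)\,\dd x$. Its mean density is
\[
t-\int S\,\mathfrak n(\dd S)=t-\int v\,\zeta(\dd v)=\chi(0).
\]
Hence it equals $\chi(0)\,\dd x$.
\end{proof}

\section{Outlook}\label{s:out}

Our results let $N\to\infty$ at fixed $t$, and give no rate. Theorem~\ref{t:shock} concerns the limiting field; it does not count the shocks at finite $N$ whose size vanishes in the limit. It would be interesting to understand these small shocks, and the regime in which $t$ grows with $N$.

The proofs use mainly a differentiable formula for the ground state energy and the tilt symmetry. This suggests trying the method on elastic manifolds and on the forced Burgers equation of \cite{BMP}, which we have not treated.

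\appendix
\section{Results from spin glass theory}

The first result is due to Chen and Sen \cite{CS} and to Jagannath and Tobasco \cite{JT}. We state it for radius $\sqrt{\rho N}$, in the variable $v=\rho-q$. The linear term of $\xi$ plays the role of their external field.

\begin{theorem}\label{a:cs}
Let $\xi$ be entire with non-negative Taylor coefficients. Let $G_N$ be a centred Gaussian field on $\{|u|^2=\rho N\}$ with covariance $N\xi(\langle u,u'\rangle/N)$. Then, in probability,
\[
\frac1N\max G_N\to\inf_{\chi\in\mathcal X}\frac12\Big(\int_{[0,\rho]}\xi'(\rho-v)\,\dd\chi(v)+\int_0^\rho\frac{\dd v}{\chi(v)}\Big).
\]
\end{theorem}

For integrable $y\ge0$ and Lipschitz $\varphi$, the solution of the Parisi equation is given by
\begin{equation}\label{e:control}
\Psi_y(\varphi)=\sup_a\E\Big[\varphi\Big(\mathsf B_r+\int_0^ry(r-q)a_q\,\dd q\Big)-\frac12\int_0^ry(r-q)|a_q|^2\dd q\Big];
\end{equation}
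see \cite{AC1}. Here $\mathsf B$ is a Brownian motion in $\R^k$, and $a$ ranges over progressively measurable processes bounded by any fixed Lipschitz constant of $\varphi$. In particular, $\Psi_y(\varphi)$ is continuous in $y\in L^1$. For step functions $y$, it is the usual iterated Cole--Hopf transform.

\begin{theorem}[{\cite[Chapter~2]{Pa2}}]\label{a:rpc}
Let $(R_{\ell\ell'})$ be the overlap array of independent samples from a random probability measure on the sphere of squared radius $r$ in a Hilbert space. Suppose that, for all $n$, all bounded $\psi$, and all bounded functions $\phi$ of the overlaps of $n$ samples,
\[
n\,\E\langle\phi\,\psi(R_{1,n+1})\rangle=\E\langle\phi\rangle\,\E\langle\psi(R_{12})\rangle+\sum_{\ell=2}^n\E\langle\phi\,\psi(R_{1\ell})\rangle .
\]
Then the law of the array is determined by the law of $R_{12}$ and depends continuously on it. It is that of the corresponding Ruelle cascade.

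Moreover, let $W$ be an $\R^k$-valued centred Gaussian field with covariance $R\cdot\mathrm{Id}$, and put $\tilde y(v):=\beta\,\P(R_{12}<r-v)$. Then, for Lipschitz $\varphi$,
\[
\beta^{-1}\E\log\langle e^{\beta\varphi(W)}\rangle=\Psi_{\tilde y}(\varphi).
\]
\end{theorem}

For finitely many levels, the last formula is the cascade recursion. The general case follows because both sides are continuous in the law of $R_{12}$.

\end{document}
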